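\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tn}{\tilde n}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Rank Separately, Regress Together: The Minimax Error of\\ Demographic Parity Constrained Regression with Many Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
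We determine how the minimax error of regression under demographic parity depends on the number of groups. The existing meta-theorem places this error between the conventional error of the pooled sample and the average conventional error of the separate groups. These bounds differ polynomially in the number of groups. For convex regression classes with bi-Lipschitz transport maps, we prove that the fair minimax error is the pooled error plus the error of ranking individuals within their groups. Apart from sample splitting and a typically parametric remainder, this holds up to constants for the usual nonparametric rates, and up to a polylogarithmic factor for every such class. Fair regression can therefore be polynomially easier than unconstrained regression. We also locate the limit of post-processing. If the conventional rate is $n^{-a}$ with $a<2/3$, post-processing is optimal for any number of groups. For each $a\in[2/3,1)$, there is a model in which barycenter post-processing of \emph{every} rate-optimal regressor is polynomially suboptimal.
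\end{abstract}

\section{Introduction}
Predictions about salaries, credit and health are increasingly required to treat social groups alike. Demographic parity expresses this requirement by asking that the predictions have the same distribution in every group. When groups are formed by intersecting attributes such as gender, age and region, their number $M$ is large, and each contributes a small part of the $n$ observations. It then matters whether the accuracy of a fair regressor is governed by $n$ or by $n/M$.

The standard route to demographic parity is post-processing. One fits a regressor in each group and transports its predictions to the Wasserstein barycenter of the fitted distributions \cite{CDHOP,LLR}. Minimax optimal fair regressors are known for linear models \cite{CS,FS}. Fukuchi \cite{F25} went beyond specific models with a meta-theorem, which compares the fair minimax error $\bar\cE_n$ with the conventional minimax error $\cE_m$ of one group with $m$ observations. For groups of equal size and weight, it reads
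\begin{equation}\label{eq:old}
\cE_n\ \le\ \bar\cE_n\ \lesssim\ \cE_{n/M}+\text{(transport map estimation error)}.
\end{equation}
For fixed $M$, this suggests that one should fit the best conventional regressor and then post-process it.

The two sides of \eqref{eq:old} differ by a factor $M^a$ when $\cE_m\asymp m^{-a}$. Thus \eqref{eq:old} does not say whether the groups can share their data, or whether post-processing remains optimal when there are many groups. We answer both questions.

\paragraph{Our contributions}
(\textbf{A matching meta-theorem}) Let $\cR_m$ be the minimax error of estimating the within-group rank of an individual's expected outcome. We prove matching bounds of the form
\[
\bar\cE_n\ \asymp\ \cE_n+\cR_{n/M}
\]
with constants independent of $M$; Theorem~\ref{thm:main} gives the precise statement. Only the ranking has to be learned group by group. The rest is learned at the rate of the pooled sample, although the groups have unrelated regression functions and feature distributions.

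(\textbf{The threshold for post-processing}) Post-processing is optimal uniformly in $M$ if $a<2/3$, and this threshold is sharp (Theorem~\ref{thm:post}). From $a=2/3$ on, there are models in which barycenter post-processing can be optimal only if its base regressor is polynomially \emph{worse} than minimax.

(\textbf{An averaging inequality for convex sets}) The upper bound rests on an information-theoretic inequality (Theorem~\ref{thm:avg}). It shows that an average of signals from different convex sets is about as easy to estimate as a single signal observed by all groups.

Proofs omitted from the main text are in Appendix~\ref{app}.

\paragraph{Notations}
We write $[M]=\{1,\dots,M\}$ and $a_:=(a_s)_{s\in[M]}$. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$, and $g\sharp\nu$ is the image of $\nu$ under $g$. The closed ball is $B(x,r)$, and $N(\epsilon,A)$ is the least number of balls of radius $\epsilon$ that cover $A$. Shannon entropy and mutual information are $\mathrm H$ and $\mathrm I$. Unless stated otherwise, $C,c>0$ depend only on the constants $L$ and $\Lambda$ introduced below. They never depend on $M$, the weights or the sample sizes.

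\section{Problem Setup and Preliminaries}
\subsection{Fair Regression Problems}
Let $\cX$ be a standard Borel space, $\cP_X$ a set of laws on $\cX$, and $\cF$ a class of measurable functions $\cX\to[1/4,3/4]$. The single-group model $\cP_1$ consists of all laws $\mu$ of a pair $(X,Y)\in\cX\times[0,1]$ whose feature law $\mu_X$ lies in $\cP_X$ and whose regression function $f_\mu(x)=\E_\mu[Y\mid X=x]$ lies in $\cF$. The restriction to $[1/4,3/4]$ leaves room for nondegenerate noise.

There are $M\ge2$ groups with unknown laws $\mu_:\in\cP=\cP_1^M$ and known positive weights $w_:$ summing to one. We observe independent samples of $n_s$ i.i.d.\ pairs from each $\mu_s$. Put $n=\sum_sn_s$ and $f_s=f_{\mu_s}$, and let $\mu_{X,s}$ be the feature law of group $s$.

\paragraph{Fairness and accuracy}
A regressor $g_:$ satisfies demographic parity if $g_s\sharp\mu_{X,s}$ does not depend on $s$. Let
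\[
d^2(g_:,g'_:)=\sum_sw_s\|g_s-g'_s\|^2_{\mu_{X,s}}.
\]
The fair Bayes-optimal regressor $\bar f^*_:$ minimizes $d(\cdot,f_:)$ under demographic parity. As in \cite{FS,F25}, the error of $g_:$ is $d^2(g_:,\bar f^*_:)$.

\paragraph{Optimality}
The fair and conventional minimax errors are
\[
\bar\cE_n=\inf_{\bar f_{n,:}}\sup_{\mu_:\in\cP}\E\,d^2(\bar f_{n,:},\bar f^*_:),\qquad
\cE_m=\inf_{\hat f}\sup_{\mu\in\cP_1}\E\|\hat f-f_\mu\|^2_{\mu_X},
\]
where $\hat f$ uses $m$ observations from $\mu$. We write $\bar\cE_{2n}$ when group $s$ has $2n_s$ observations. In \cite{F25}, the first infimum is restricted to \emph{consistently fair} algorithms, whose output converges to a regressor satisfying demographic parity. Our lower bounds hold without this restriction, and every algorithm with vanishing error meets it.

\subsection{Fair Bayes-Optimal Regressors and Quantiles}
On the real line, the monotone coupling is optimal for the $2$-Wasserstein distance $W_2$. Hence $W_2$ is the $L^2$ distance between quantile functions, and barycenters are obtained by averaging quantile functions.

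\begin{theorem}[\cite{CDHOP,LLR}; see {\cite[Proposition 4.1]{CS}}]\label{thm:bayes}
Suppose that each law $f_s\sharp\mu_{X,s}$ is atomless, with distribution function $F_s$ and quantile function $Q_s$. Then $\bar f^*_s=(\sum_tw_tQ_t)\circ F_s\circ f_s$.
\end{theorem}

\section{Main Result}
\paragraph{Assumptions}
The first assumption allows different feature laws, provided that they are comparable.

\begin{assumption}\label{asm:x}
There are $\lambda\in\cP_X$ and $\Lambda\ge1$ such that $\Lambda^{-1}\le d\mu_X/d\lambda\le\Lambda$ for all $\mu_X\in\cP_X$.
\end{assumption}

Fix an atomless reference law $\nu$ on $[0,1]$ and let $\Omega$ be the convex hull of its support. Given $L\ge1$, let $\Phi$ be the set of maps $\phi:\Omega\to[0,1]$ such that
\[
L^{-1}(y-x)\le\phi(y)-\phi(x)\le L(y-x)\qquad(x<y).
\]
This set is convex and compact in $L^2(\nu)$. We extend each inverse $\phi^{-1}$ by constants to an $L$-Lipschitz map $\mathbb R\to\Omega$.

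\begin{assumption}\label{asm:lip}
For every $\mu\in\cP_1$, there is $\phi_\mu\in\Phi$ with $f_\mu\sharp\mu_X=\phi_\mu\sharp\nu$.
\end{assumption}

Up to the value of $L$, this is the bi-Lipschitz condition on transport maps in \cite{F25}: one may take for $\nu$ any of the laws $f_\mu\sharp\mu_X$. We call $\phi_\mu$ the \emph{link} and $\rho_\mu=\phi_\mu^{-1}\circ f_\mu$ the \emph{rank} of $\mu$. The variable $\rho_\mu(X)$ has law $\nu$. If $\nu$ is uniform, $\rho_\mu(x)$ is the percentile of the expected outcome of $x$ within its group. Writing $\phi_s$ and $\rho_s$ for the link and rank of $\mu_s$, Theorem~\ref{thm:bayes} gives
\begin{equation}\label{eq:factor}
f_s=\phi_s\circ\rho_s,\qquad \bar f^*_s=\bar\phi\circ\rho_s,\qquad \bar\phi=\sum_sw_s\phi_s\in\Phi.
\end{equation}

The last assumption weakens the convexity required in \cite{F25}.

\begin{assumption}\label{asm:cvx}
For each $\mu'\in\cP_1$, there is a convex set $\cK_{\mu'}\subseteq\cF$ such that, for every $\mu\in\cP_1$, some $g\in\cK_{\mu'}$ satisfies $\|f_\mu-g\|_{\mu'_X}\le L\|\rho_\mu-\rho_{\mu'}\|_{\mu'_X}$.
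\end{assumption}

It holds for every convex $\cF$, with $\cK_{\mu'}=\cF$. It also holds in the single-index model below. Let $\cE^\circ_m\le\cE_m$ be the supremum over $\mu'$ of the conventional minimax error for the class $\cK_{\mu'}$ and the feature law $\mu'_X$.

\paragraph{Meta-theorem}
Define the minimax ranking error and the sampling error of $\nu$ by
\[
\cR_m=\inf_{\hat\rho}\sup_{\mu\in\cP_1}\E\|\hat\rho-\rho_\mu\|_{\mu_X}^2,\qquad \omega_m=\E\,W_2^2(\nu_m,\nu).
\]
Here $\hat\rho$ uses $m$ observations from $\mu$, and $\nu_m$ is the empirical law of $m$ draws from $\nu$. Neither quantity involves several groups or a fairness constraint. Put
\[
\cR_w=\sum_sw_s\cR_{n_s},\quad \cE_w=\sum_sw_s\cE_{n_s},\quad \omega_w=\sum_sw_s\omega_{n_s},\quad \tn=\Big\lfloor\min_s\frac{n_s}{w_s}\Big\rfloor,\quad \cE^+=\cE_{\tn}+\frac1{\tn}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:x} and~\ref{asm:lip},
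\begin{equation}\label{eq:main}
\bar\cE_n\ge\max\Big\{\cE_n,\ \frac{1-\max_sw_s}{4L^2}\,\cR_w\Big\},\qquad
\bar\cE_{2n}\le C\,(\cB+\cR_w+\omega_w),
\end{equation}
for each of the following choices of $\cB$.
\begin{enumerate}
\item[(a)] Without further assumptions, $\cB=\tn^{-2/3}$.
\item[(b)] Under Assumption~\ref{asm:cvx}, $\cB=\cE^+\ln^3(e+\cE_w/\cE^+)$.
\item[(c)] Under Assumption~\ref{asm:cvx}, $\cB=r(\tn)$ whenever $\cE^\circ_m\le r(m)=Km^{-a}\ln^p(em)$ for all $m$, with $a\in(0,1)$ and $p\in\mathbb R$. In this case $C$ also depends on $K$, $a$ and $p$.
\end{enumerate}
\end{theorem}

Three comments explain the statement.
\begin{enumerate}
\item Suppose that $n_s\ge\max\{2,cw_sn\}$ and $\max_sw_s\le1-c$, and that $\omega_m\lesssim\cR_m\lesssim\cR_{2m}$. If $\cF$ is convex and $\cE_m\asymp m^{-a}\ln^p(em)$ with $a\in(0,1)$, then (c) gives
\[
\bar\cE_n\asymp\cE_n+\sum_sw_s\cR_{n_s}.
\]
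\item Part (b) needs no regularity of the rate. It replaces the gap between the two sides of \eqref{eq:old} by the cube of its logarithm.
\item We have $\omega_m=O(1/m)$ if $\nu$ has a density bounded below on $\Omega$, and $\omega_m=O(\ln m/m)$ if $\nu$ satisfies a Poincar\'e inequality (Appendix~\ref{app:ex}). In the first case, $\omega_w$ is absorbed unless ranks can be learned faster than at the parametric rate. No complexity assumption on the transport maps is needed.
\end{enumerate}

The next theorem describes when post-processing attains the fair minimax error.

\begin{theorem}\label{thm:post}
Let $w_s=1/M$ and $n_s=m\ge2$. The constants below may depend on $\cP_1$, but not on $M$ or $m$.
\begin{enumerate}
\item[(i)] Suppose that Assumptions~\ref{asm:x} and~\ref{asm:lip} hold, that $\omega_m=O(m^{-2/3})$, and that $\cE_m\asymp m^{-a}$ with $0<a<2/3$. Then $\bar\cE_n\asymp(M/n)^a$. This rate is attained by composing any rate-optimal conventional regressor with monotone maps fitted to unlabeled features.
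\item[(ii)] For each $a\in[2/3,1)$, there is a model with convex $\cF$ and uniform $\nu$ that satisfies Assumptions~\ref{asm:x} and~\ref{asm:lip}, has $\cE_m\asymp m^{-a}$, and has $\bar\cE_n\asymp n^{-a}$ for $M\le n^{1-a}$. In this model, take any regression algorithm with worst-case error at most $\kappa m^{-a}$, where $\kappa\ge1$, and run it in each group to obtain $\hat f_s$. Every regressor whose output law in each group is the barycenter of the laws $\hat f_s\sharp\mu_{X,s}$ has worst-case error at least
\[
c\,\kappa^{-a/(1-a)}M^a\,n^{-a}.
\]
\end{enumerate}
\end{theorem}

In (ii), a rate-optimal base regressor loses the factor $M^a$. Optimality after post-processing requires $\kappa\gtrsim M^{1-a}$.

\paragraph{Illustrative Examples}
Let $\|\cdot\|_{C^\gamma}$, $\gamma\ge1$, be a H\"older norm that dominates the Lipschitz constant. Define classes on $[0,1]^d$ and on $[0,1]$ by
\[
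\cH_{d,\gamma}=\{x\mapsto x_1+u(x):\|u\|_{C^\gamma}\le\tfrac12,\ u(x)=0\text{ if }x_1\in\{0,1\}\},\qquad \cG_\beta=\tfrac14+\tfrac12\cH_{1,\beta}.
\]
Thus $\cG_\beta$ consists of increasing functions of smoothness $\beta\ge1$. Consider three models.
\begin{enumerate}
\item[A.] \emph{Monotone regression.} $\cF=\cG_\beta$, and the feature density is unknown with values in $[1/2,2]$.
\item[B.] \emph{Single index.} $X\sim N(0,I_d)$ with $d\ge2$, and $f(x)=g(F_{\rm N}(\ip{v,x}))$. Here $g\in\cG_\beta$, $v$ is a unit vector, and $F_{\rm N}$ is the normal distribution function.
\item[C.] \emph{Composition.} $f=g\circ h$ with $g\in\cG_1$, $h\in\cH_{d,\gamma}$ and $d\ge2$. The feature density is unknown with values in $[1/2,2]$.
\end{enumerate}
Every unknown object may vary from group to group. Let $a=2\beta/(2\beta+1)$, $w_s=1/M$ and $n_s=n/M\ge2$, with $n_s\ge d$ in model B. Appendix~\ref{app:ex} derives the following rates.
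\begin{center}
\begin{tabular}{cll}
\hline
Model & Order of the fair error $\bar\cE_n$ & Lower bound on the unconstrained error $\cE_{n/M}$\\ \hline
A & $n^{-a}+M/n$ & $(M/n)^a$\\
B & $n^{-a}+dM/n$ & $(M/n)^a+dM/n$\\
C & $n^{-2/3}+(M/n)^{2\gamma/(2\gamma+d)}$ & $(M/n)^{2/3}+(M/n)^{2\gamma/(2\gamma+d)}$\\ \hline
\end{tabular}
\end{center}
In model B, the rate is $dM/n$ as soon as $dM\ge n^{1-a}$. This is the rate found for linear models in \cite{FS}, although each group now has its own nonparametric link.

\section{Optimal Algorithm and Upper Bound}\label{sec:upper}
The algorithm follows the factorization \eqref{eq:factor}. Group $s$ has $2n_s$ observations.

\paragraph{Overall algorithm}
\begin{enumerate}
\item In each group, apply a minimax optimal ranking algorithm to the first $n_s$ observations. Call its output $\hat\rho_s:\cX\to\Omega$.
\item Compute one estimate $\hat\phi\in\Phi$ of $\bar\phi$ from the labeled observations of all groups.
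\item Return $\bar f_{n,s}=\hat\phi\circ\hat\rho_s$.
\end{enumerate}

\paragraph{Barycenter estimation}
Draw auxiliary i.i.d.\ variables $U_{si}\sim\nu$ for $s\in[M]$ and $i\in[n_s]$. Within each group, reindex the second half of the data as $(X_{si},Y_{si})$ so that the values $\hat\rho_s(X_{si})$ are ordered like the $U_{si}$. Ties are broken by the original index. We call the pairs $(U_{si},Y_{si})$ the \emph{pooled sample}. For arrays $x,y$, put
\[
\ip{x,y}_n=\sum_s\frac{w_s}{n_s}\sum_ix_{si}y_{si},\qquad\|x\|_n^2=\ip{x,x}_n.
\]
A family $\psi_:$ of functions on $\Omega$ is identified with the array $\psi_s(U_{si})$.

In case (a), split $\Omega$ into $\lceil\tn^{1/3}\rceil$ intervals $\Omega_j$ of equal length. On each interval of positive mass, set $\check\phi=\ip{1_{\Omega_j},Y}_n/\nu(\Omega_j)$. Let $\hat\phi$ be the $L^2(\nu)$ projection of $\check\phi$ onto $\Phi$. Regressing pooled outcomes on estimated ranks was proposed by Feng et al.\ \cite{FWWZ}; the auxiliary variables make the design exactly i.i.d. In cases (b) and (c), let $\hat\phi$ be a minimax estimator of $\bar\phi$ in $L^2(\nu)$. It exists by the following standard fact.

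\begin{lemma}\label{lem:minimax}
Under Assumptions~\ref{asm:x} and~\ref{asm:lip}, the minimax errors for estimating $f_\mu$, $\rho_\mu$ and $\bar\phi$ are attained. Each equals the supremum of the Bayes errors over finitely supported priors.
\end{lemma}

The main work, carried out in Section~\ref{sec:bary}, is to bound the error of $\hat\phi$.

\begin{proposition}\label{prop:link}
In each case of Theorem~\ref{thm:main}, $\sup_{\mu_:\in\cP}\E\|\hat\phi-\bar\phi\|_\nu^2\le C(\cB+\cR_w+\omega_w)$.
\end{proposition}

Since $\hat\phi$ is Lipschitz and $\rho_s(X)$ has law $\nu$,
\begin{equation}\label{eq:fwd}
\|\hat\phi\circ\hat\rho_s-\bar\phi\circ\rho_s\|_{\mu_{X,s}}\le L\|\hat\rho_s-\rho_s\|_{\mu_{X,s}}+\|\hat\phi-\bar\phi\|_\nu.
\end{equation}
Hence Proposition~\ref{prop:link} implies the upper bound in \eqref{eq:main}.

\paragraph{Connection between ranking and regression}
The next result makes $\cR_m$ computable. Ranking is essentially no harder than regression, and it saves at most one monotone regression. Moreover, it does not pay for an unknown monotone outer layer.

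\begin{proposition}\label{prop:rank}
Under Assumptions~\ref{asm:x} and~\ref{asm:lip}, the following hold.
\begin{enumerate}
\item[(i)] $\cR_{2m}\le C(\cE_m+\omega_m)$.
\item[(ii)] $\cE_{2m}\le C(\cR_m+m^{-2/3})$.
\item[(iii)] Let $\nu$ be uniform on $[0,1]$, and let $\cH\subset L^2(\lambda)$ consist of functions with atomless laws. If every $f\in\cF$ equals $g\circ h$ for some $h\in\cH$ and some nondecreasing $L$-Lipschitz $g:\mathbb R\to\mathbb R$, then
\[
\cR_m\le C\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{\ln(2N(\epsilon,\cH))}{m}\Big\}.
\]
\end{enumerate}
\end{proposition}

\begin{remark}[Limitations]
In cases (b) and (c), we prove that an optimal $\hat\phi$ exists but give no efficient way to compute it. We do not know whether a logarithmic factor is necessary in (b). Assumption~\ref{asm:x} is not imposed in \cite{F25}.
\end{remark}

\section{Barycenter Estimation at the Pooled Rate}\label{sec:bary}
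\paragraph{Challenges}
If all links belonged to one convex class with minimax error $\cE_m$, the pooled sample would essentially be a regression sample from that class. However, the links also depend on the feature laws. In model A, $\phi_s$ is the composition of $f_s$ with the quantile function of $\mu_{X,s}$. Thus $\bar\phi$ is merely Lipschitz, whatever $\beta$ is, and yet we need the rate $n^{-2\beta/(2\beta+1)}$. Averaging optimal group-wise estimates also fails, because their biases do not cancel.

We instead bound the Bayes error under an arbitrary prior. This error is half the mean squared distance between the truth and an independent draw from the posterior. The data force this difference to be nearly sub-Gaussian, jointly over all groups. Convexity then shows that its average over the groups is small.

We use the Donsker--Varadhan inequality in the following form; see \cite{RZ} for this use of it. If $\E e^{F(u,Z)}\le1$ for every fixed $u$, then
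\begin{equation}\label{eq:dv}
\E F(W,Z)\le\mathrm I(W;Z).
\end{equation}

\subsection{An Averaging Inequality for General Convex Sets}
Let $\cK_s$ be convex subsets of Hilbert spaces $\HH_s$, and let $T_s:\HH_s\to\HH$ be linear maps of norm at most one into a Hilbert space $\HH$. Let $\theta,\theta'$ be random elements of $\prod_s\cK_s$ with the same finitely supported law. They may be dependent. Put
\[
V_s=\theta_s-\theta'_s,\qquad \xi=\sum_sw_sT_sV_s,\qquad R=\E\|\xi\|^2,\qquad A^2=\sum_sw_s\E\|\theta_s-\E\theta_s\|^2.
\]

\begin{theorem}\label{thm:avg}
Let $\sigma>0$ and $b\ge0$. Suppose that every $W$ generated from $(\theta,\theta')$ by a Markov kernel satisfies
\begin{equation}\label{eq:info}
\sum_sw_s\E\big\|\E[V_s\mid W]\big\|^2\le\sigma^2\,\mathrm I(W;\theta,\theta')+b^2.
\end{equation}
Then the following hold with a universal constant $C$.
\begin{enumerate}
\item[(i)] For $\gamma>0$, let $\cJ(\gamma)=\max_s\int_0^\gamma\sqrt{1+\ln N(t,\cK_s)}\,dt$. Then
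\[
R\le C\big(\gamma^2+\sigma^2\cJ(\gamma)^2/\gamma^2+b^2\big).
\]
\item[(ii)] Let $\varepsilon\ge\sigma$. Suppose that $\ln N(\varepsilon,\cK_s\cap B(x,r))\le(\varepsilon/\sigma)^2\ln(2r/\varepsilon)$ for all $s$, all $x\in\cK_s$ and all $r\ge\varepsilon$. Then
\[
R\le C\big(\varepsilon^2\ln^3(e+A/\varepsilon)+b^2\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(G_t)$ be an independent standard Brownian motion in the finite-dimensional span of the values of $\xi$. For $j\ge0$, set
\[
\tau_j=2^{-j}\sigma,\qquad W_j=\xi+G_{\tau_j^2},\qquad \xi_j=\E[\xi\mid W_j],\qquad v_{s,j}=\E[V_s\mid W_j].
\]
The variables $W_0,\dots,W_{j-1}$ arise from $W_j$ by adding independent increments. Conditioning on them as well therefore leaves $\xi_j$ and $v_{s,j}$ unchanged, and $(\xi_j)$ is a martingale. Comparing the conditional law of $W_j$ with the law of $G_{\tau_j^2}$ gives $\mathrm I(W_j;\theta,\theta')\le R/(2\tau_j^2)$. By \eqref{eq:info} and Jensen's inequality,
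\begin{equation}\label{eq:vj}
\sum_sw_s\E\|v_{s,j}\|^2\le4^jR/2+b^2,\qquad \E\|\xi_0\|^2\le R/2+b^2.
\end{equation}
We also have
\begin{equation}\label{eq:res}
\xi-\xi_j=\E[G_{\tau_j^2}\mid W_j]-G_{\tau_j^2}.
\end{equation}

\emph{Part (i).} Write $G=G_{\sigma^2}$. By \eqref{eq:res} and the independence of $\xi$ and $G$,
\[
R-\E\|\xi_0\|^2=\E\ip{\xi,\E[G\mid W_0]}=\E\ip{\xi_0,G}=\sum_sw_s\E\ip{v_{s,0},T_s^*G}.
\]
The set $\cK_s-\cK_s$ is convex and contains both $0$ and $v_{s,0}$. Hence
\[
\ip{v_{s,0},T_s^*G}\le(1+\|v_{s,0}\|/\gamma)Z_s,\qquad Z_s=\sup\{\ip{v,T_s^*G}:v\in\cK_s-\cK_s,\ \|v\|\le\gamma\}.
\]
Since $N(2t,\cK_s-\cK_s)\le N(t,\cK_s)^2$, Dudley's entropy bound and Gaussian concentration \cite[Chapter 2]{GN} give $(\E Z_s^2)^{1/2}\le C\sigma\cJ(\gamma)$. The Cauchy--Schwarz inequality and \eqref{eq:vj} now yield
\[
R/2\le b^2+C\sigma\cJ(\gamma)\big(1+(\sqrt R+b)/\gamma\big),
\]
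which implies (i).

\emph{Part (ii).} Put $k=(\varepsilon/\sigma)^2\ge1$, $\ell=\ln(e+A/\varepsilon)$ and $J=\lceil\log_2(e+A/\varepsilon)\rceil\le3\ell$. Close the martingale by redefining $\xi_{J+1}=\xi$ and $v_{s,J+1}=V_s$. The increments $D_j=\xi_j-\xi_{j-1}$ satisfy
\begin{equation}\label{eq:mart}
R=\E\|\xi_0\|^2+\sum_{j=1}^{J+1}\E\|D_j\|^2,\qquad \E\|D_j\|^2=\sum_sw_s\E\ip{v_{s,j},T_s^*D_j}.
\end{equation}
Each $D_j$ is a conditional expectation of $\xi-\xi_{j-1}$. By \eqref{eq:res} and the Jensen and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:subg}
\E e^{\ip{u,D_j}}\le e^{8\tau_j^2\|u\|^2}\qquad(u\in\HH).
\end{equation}

We next quantize $v_{s,j}$. It is the difference of a conditional mean of $\theta_s$ and a conditional mean of $\theta'_s$. Let $y$ be either of them, and let $x=\E\theta_s$. By convexity, $x,y\in\cK_s$. Also $\E\|y-x\|\le A_s$, where $A_s^2=\E\|\theta_s-x\|^2$. Record the integer $i=\max\{1,\lceil\|y-x\|/\varepsilon\rceil\}$, and then a point within $\varepsilon$ of $y$ from a minimal cover of $\cK_s\cap B(x,i\varepsilon)$. This record has entropy at most
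\[
1+\ln\E i+k\,\E\ln(2i)\le Ck\ln(e+A_s/\varepsilon).
\]
Subtracting the two quantized points, and using concavity of the logarithm, we obtain finitely valued variables $\tilde v_s$ with
\[
\|\tilde v_s-v_{s,j}\|\le2\varepsilon,\qquad\sum_sw_s\mathrm H(\tilde v_s)\le Ck\ell.
\]
By \eqref{eq:subg}, we may apply \eqref{eq:dv} to $F(u,D_j)=t\ip{u,T_s^*D_j}-8t^2\tau_j^2\|u\|^2$. Optimizing over $t>0$ gives
\[
\E\ip{\tilde v_s,T_s^*D_j}\le C\tau_j\big(\mathrm H(\tilde v_s)\,\E\|\tilde v_s\|^2\big)^{1/2}.
\]
Let $q_j^2=\sum_sw_s\E\|v_{s,j}\|^2$. Since $\tau_j\sqrt k=2^{-j}\varepsilon$, the second identity in \eqref{eq:mart} gives
\[
\E\|D_j\|^2\le C2^{-j}\varepsilon\sqrt\ell\,(q_j+\varepsilon)+2\varepsilon(\E\|D_j\|^2)^{1/2},
\]
and therefore $\E\|D_j\|^2\le C2^{-j}\varepsilon\sqrt\ell\,(q_j+\varepsilon)+C\varepsilon^2$. By \eqref{eq:vj}, $q_j\le2^j\sqrt R+b$ for $j\le J$. Moreover, $q_{J+1}\le2A\le2^{J+1}\varepsilon$. Summing in \eqref{eq:mart}, we obtain
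\[
R/2\le b^2+C\varepsilon\ell^{3/2}\sqrt R+C\varepsilon\sqrt\ell\,b+C\ell\varepsilon^2,
\]
which implies (ii).
\end{proof}

\subsection{Error Analysis for $\hat\phi$}
We first describe the pooled sample. Fix $\mu_:$ and the functions $\hat\rho_:$. Let $\ip{\psi,\psi'}_w=\sum_sw_s\int\psi_s\psi'_s\,d\nu$, with norm $\|\cdot\|_w$, and define
\[
\eta_{si}=Y_{si}-f_s(X_{si}),\qquad z_{si}=f_s(X_{si})-\phi_s(U_{si}),\qquad S(\psi)=\ip{\psi,\phi_:+\eta}_n-\ip{\psi,\phi_:}_w.
\]
Then
\begin{equation}\label{eq:dec}
\ip{\psi,Y}_n=\ip{\psi,\phi_:}_w+S(\psi)+\ip{\psi,z}_n.
\end{equation}

\begin{lemma}\label{lem:pool}
We have $\E\|z\|_n^2\le C(\sum_sw_s\|\hat\rho_s-\rho_s\|_\lambda^2+\omega_w)$. If $|\psi_s|\le1$ for all $s$ and $|t|\le\tn$, then
\[
\E e^{tS(\psi)}\le e^{2t^2\|\psi\|_w^2/\tn},\qquad \E e^{\tn\|\psi\|_n^2}\le e^{2\tn\|\psi\|_w^2}.
\]
\end{lemma}

The second lemma converts a conventional minimax error into an entropy bound. It is the local form of Fano's method \cite{YB,Ney}.

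\begin{lemma}\label{lem:fano}
Let $\cK=\cK_{\mu'}\subset L^2(\mu'_X)$ and $t^2\ge32(\cE^\circ_m+1/m)$. For all $x\in\cK$ and $r\ge t$, the set $\cK\cap B(x,r)$ is covered by at most $e^{14mt^2}$ balls of radius $r/2$ centered in $\cK$.
\end{lemma}

Case (a) of Proposition~\ref{prop:link} is a short consequence of Lemma~\ref{lem:pool}; see Appendix~\ref{app:bary}.

\begin{proof}[Proof of Proposition~\ref{prop:link}, cases (b) and (c)]
By Lemma~\ref{lem:minimax}, it suffices to bound the Bayes error under a finitely supported prior on $\cP$.

\emph{Step 1: the first half of the data.} In each group, compute a minimax regressor $\hat f_s$ and a minimax rank estimate from the first half. Among the finitely many possible values of $\mu_s$, let $\hat\mu_s$ be one whose rank is nearest to this estimate in $L^2(\lambda)$. In this proof, we form the pooled sample with $\hat\rho_s=\rho_{\hat\mu_s}$. Let $\E_1$ denote expectation conditional on the first half, and put
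\[
\Delta=\sum_sw_s\E_1\|\hat\rho_s-\rho_s\|_\lambda^2,\qquad\Gamma=\sum_sw_s\E_1\|\hat f_s-f_s\|_\lambda^2.
\]
Then $\E\Delta\le C\cR_w$ and $\E\Gamma\le C\cE_w$. Steps 2 and 3, including the mutual informations, are conditional on the first half.

\emph{Step 2: the information inequality.} Draw $\mu'_:$ from the posterior given all the data, conditionally independently of $\mu_:$. Primes denote quantities computed with $\mu'_:$ in place of $\mu_:$. The conditional Bayes error is $\frac12\E_1\|\bar\phi-\bar\phi'\|_\nu^2$. The triples $(\mu_:,\text{data},U)$ and $(\mu'_:,\text{data},U)$ have the same law, so Lemma~\ref{lem:pool} applies to both. The left side of \eqref{eq:dec} does not involve the parameter. Hence $\delta=\phi_:-\phi'_:$ satisfies
\begin{equation}\label{eq:rep}
\ip{\psi,\delta}_w=S'(\psi)-S(\psi)+\ip{\psi,z'-z}_n\qquad\text{for all }\psi.
\end{equation}
Let $W$ be generated from $(\mu_:,\mu'_:)$ with fresh randomness. Its mutual information with $(\mu_:,\mu'_:,\text{data},U)$ equals $\mathrm I:=\mathrm I(W;\mu_:,\mu'_:)$. Take $\psi=\E_1[\delta\mid W]$, which is bounded by one, and let $Q=\E_1\|\psi\|_w^2=\E_1\ip{\psi,\delta}_w$. Lemma~\ref{lem:pool} with $t=\pm\tn/16$ and \eqref{eq:dv} give
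\[
\max\{\E_1S'(\psi),\,-\E_1S(\psi)\}\le\frac{16\,\mathrm I}{\tn}+\frac Q8,\qquad \E_1\|\psi\|_n^2\le\frac{\mathrm I}{\tn}+2Q.
\]
Insert these bounds into \eqref{eq:rep}, together with $\ip{\psi,z'-z}_n\le\frac18\|\psi\|_n^2+2\|z'-z\|_n^2$. This yields
\begin{equation}\label{eq:Q}
Q\le65\,\mathrm I/\tn+C(\Delta+\omega_w).
\end{equation}

\emph{Step 3: passage to convex sets.} Let $\HH=L^2(\nu)$, $\HH_s=L^2(\hat\mu_{X,s})$ and $\cK_s=\cK_{\hat\mu_s}$. The map $E_s\varphi=\varphi\circ\hat\rho_s$ is a linear isometry from $\HH$ into $\HH_s$. Its adjoint $T_s$ has norm one, and $T_sE_s$ is the identity. By Assumption~\ref{asm:cvx}, we can choose $\theta_s\in\cK_s$ as a function of $\mu_s$ so that
\begin{equation}\label{eq:theta}
\|\theta_s-f_s\|_{\HH_s}\le L\|\rho_s-\hat\rho_s\|_{\HH_s},\qquad\text{and hence}\qquad\|\theta_s-E_s\phi_s\|_{\HH_s}\le2L\|\rho_s-\hat\rho_s\|_{\HH_s}.
\end{equation}
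Let $\theta'_s$ be the same function of $\mu'_s$. Then $\sum_sw_s\E_1\|V_s-E_s\delta_s\|^2\le C\Delta$. If $W$ is generated from $(\theta,\theta')$, then $\mathrm I=\mathrm I(W;\theta,\theta')$. Therefore \eqref{eq:Q} implies \eqref{eq:info} with
\[
\sigma^2=130/\tn,\qquad b^2=C(\Delta+\omega_w).
\]
Since $\bar\phi-\bar\phi'=\sum_sw_sT_sE_s\delta_s$, the conditional Bayes error is at most $R+C\Delta$. It remains to bound $\E R$.

\emph{Step 4: case (b).} Apply Lemma~\ref{lem:fano} with $m=\tn$ and $t^2=32\cE^+$, and set $\varepsilon=53t\ge\sigma$. A radius $r\ge\varepsilon$ is reduced to at most $\varepsilon$ by at most $\log_2(2r/\varepsilon)$ halvings. Since $14\tn t^2/\ln2\le(\varepsilon/\sigma)^2$, the hypothesis of Theorem~\ref{thm:avg}(ii) holds. By \eqref{eq:theta},
\[
A^2\le\sum_sw_s\E_1\|\theta_s-\hat f_s\|^2\le C(\Gamma+\Delta).
\]
Using $\ln^3(1+x)\le Cx$, we conclude that
\[
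R\le C\varepsilon^2\ln^3(e^2+\Gamma/\varepsilon^2)+C(\Delta+\omega_w).
\]
The function $x\mapsto\ln^3(e^2+x)$ is concave on $[0,\infty)$. Taking expectations over the first half proves (b).

\emph{Step 5: case (c).} If $a\le1/2$, the claim follows from case (a). Let $a\in(1/2,1)$, and put $q(t)=t^{-2/a}\ln^{p/a}(e/t)$ for $t\in(0,1]$. At scale $t$, Lemma~\ref{lem:fano} applies with some $m\le Cq(t)$. Each $\cK_s$ has diameter at most one and $2-2/a<0$. Summing over dyadic scales therefore gives
\[
1+\ln N(t,\cK_s)\le Ct^2q(t).
\]
Since $1-1/a>-1$, integration gives $\cJ(\gamma)\le C\gamma^2\sqrt{q(\gamma)}$ for $\gamma\le1$. Take $\gamma^2=\min\{1,r(\tn)\}$, so that $q(\gamma)\le C\tn$. Theorem~\ref{thm:avg}(i) yields $R\le C(r(\tn)+\Delta+\omega_w)$. Taking expectations proves (c).
\end{proof}

\begin{remark}[Known feature laws]
Suppose that the feature laws are known, though possibly different. Then $\hat\mu_{X,s}=\mu_{X,s}$ above, and we may take $U_{si}=\hat\rho_s(X_{si})$. This removes $\omega_w$. In model A the ranks are then known as well, so the fair error is $O(n^{-2\beta/(2\beta+1)})$ for every $M$. This includes the case of two labels per group, in which no group's own regression function can be estimated consistently.
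\end{remark}

\section{Lower Bounds}
We use the following counterpart of \eqref{eq:fwd}. For $\varphi,\phi\in\Phi$ and any function $g$, the identity $\rho_\mu=\varphi^{-1}\circ\varphi\circ\rho_\mu$ gives
\begin{equation}\label{eq:inv}
\|\varphi^{-1}\circ g-\rho_\mu\|_{\mu_X}\le L\|g-\phi\circ\rho_\mu\|_{\mu_X}+L\|\varphi-\phi\|_\nu.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
The bound $\bar\cE_n\ge\cE_n$ is the reduction of \cite{F25}. If all groups have the same law $\mu$, then $\bar f^*_s=f_\mu$. The estimator $\sum_sw_s\bar f_{n,s}$ then uses $n$ observations from $\mu$ and has squared error at most $d^2(\bar f_{n,:},\bar f^*_:)$.

For the ranking bound, fix $\epsilon>0$. By Lemma~\ref{lem:minimax}, choose for each $s$ a finitely supported prior with Bayes ranking error at least $\cR_{n_s}-\epsilon$. Draw the $\mu_s$ independently from these priors. Take any algorithm, and abbreviate $d^2=d^2(\bar f_{n,:},\bar f^*_:)$.

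Fix $s$ and reveal the laws and samples of all other groups. They are independent of $\mu_s$ and its sample, so the Bayes ranking error of group $s$ is unchanged. For $t\ne s$, we can now compute $\varphi_t(u)=\E_{X\sim\mu_{X,t}}[\bar f_{n,t}(X)\mid\rho_t(X)=u]$. It satisfies $\|\varphi_t-\bar\phi\|_\nu\le\|\bar f_{n,t}-\bar f^*_t\|_{\mu_{X,t}}$. Let $\varphi$ be the projection of $\sum_{t\ne s}w_t\varphi_t/(1-w_s)$ onto $\Phi$. Then $\|\varphi-\bar\phi\|_\nu^2\le d^2/(1-w_s)$. Applying \eqref{eq:inv} to the rank estimate $\varphi^{-1}\circ\bar f_{n,s}$ gives
\[
\cR_{n_s}-\epsilon\le2L^2\,\E\|\bar f_{n,s}-\bar f^*_s\|^2_{\mu_{X,s}}+\frac{2L^2}{1-w_s}\E d^2.
\]
Averaging with the weights $w_s$ yields $\cR_w-\epsilon\le4L^2\,\E d^2/(1-\max_sw_s)$. Let $\epsilon\to0$.
\end{proof}

Theorem~\ref{thm:post}(ii) follows from a more general statement, which allows approximate transport to the barycenter. The reason behind it is that an accurate estimator must be biased, as studied in \cite{Low,DSH}, and barycenters preserve this bias.

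\begin{proposition}\label{prop:bias}
Consider model A with uniform feature law $\lambda$ and $n_s=m$. Let an algorithm turn the sample of one group into a law $\hat\nu$ on $\mathbb R$ such that $\E W_2^2(\hat\nu,f\sharp\lambda)\le r$ throughout the model. Run it in each group, and let $\hat\nu_w$ be the barycenter of the outputs. If $\E\sum_sw_sW_2^2(\bar f_{n,s}\sharp\lambda,\hat\nu_w)\le\tau^2$ throughout the model, then
\[
\sup_{\mu_:}\big(\E\,d^2(\bar f_{n,:},\bar f^*_:)\big)^{1/2}\ge c_\beta(1+mr)^{-\beta}-\tau,
\]
where $c_\beta>0$ depends only on $\beta$.
\end{proposition}

\section{Related Work: Barycenters, Ranks and Averaging}
For linear models, the dependence on $M$ was determined by Chzhen and Schreuder \cite{CS} and by Fukuchi and Sakuma \cite{FS}. The latter separate the direction of a coefficient vector from its norm, which is a linear precursor of the rank and the link. For general classes, the closest result is \eqref{eq:old}. Feng et al.\ \cite{FWWZ} analyze pooled regression on estimated ranks for general losses. Their rates concern a fixed number of groups and depend on the error of the first-stage regressors. The estimator behind Proposition~\ref{prop:rank}(iii) is a version of the monotone rank estimator of Cavanagh and Sherman \cite{CaS}.

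Bourarach, Heck and Patilea \cite{BHP} obtain minimax rates for barycenters of many laws on the line and show that averaging empirical quantile functions can be suboptimal. They observe draws from the laws themselves, whereas we observe noisy responses and must also learn the ranks. The need to undersmooth before averaging is familiar from distributed kernel regression \cite{ZDW}, where all samples share one regression function.

The proof of Theorem~\ref{thm:avg} observes a vector through Gaussian channels of increasing precision, as in \cite{GSV} and in stochastic localization \cite{Eld}. Relations between Gaussian widths and estimation errors have recently been developed in \cite{PZ,Zad}. What is specific to our argument is that the channel observes only the average $\xi$, while convexity is applied to the conditional mean of each summand.

\section{Conclusion}
Under bi-Lipschitz transport maps and convexity, fair regression costs one pooled regression plus one ranking per group. When the conventional rate is polynomially slower than $n^{-2/3}$, ranking is as hard as regression and post-processing is optimal. For faster rates, ranking can be much easier, and an optimal algorithm may need to return to the labels after ranking. An efficient estimator for general convex classes and the removal of the logarithm in Theorem~\ref{thm:main}(b) remain open.

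\begin{thebibliography}{99}\small
\bibitem{BL} S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.}, 2019.
\bibitem{BHP} N. Bourarach, G. Heck and V. Patilea. Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086, 2026.
\bibitem{CaS} C. Cavanagh and R. Sherman. Rank estimators for monotonic index models. \emph{J. Econometrics}, 1998.
\bibitem{CDHOP} E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil. Fair regression with Wasserstein barycenters. \emph{NeurIPS}, 2020.
\bibitem{CS} E. Chzhen and N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. \emph{Ann. Statist.}, 2022.
\bibitem{DSH} A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.}, 2023.
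\bibitem{Eld} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 1953.
\bibitem{FWWZ} Y. Feng, W. Wang, R. K. W. Wong and X. Zhang. Fair regression under demographic parity: a unified framework. arXiv:2601.10623, 2026.
\bibitem{F25} K. Fukuchi. Meta optimality for demographic parity constrained regression via post-processing. arXiv:2506.13947, 2025.
\bibitem{FS} K. Fukuchi and J. Sakuma. Demographic parity constrained minimax optimal regression under linear model. \emph{NeurIPS}, 2023.
\bibitem{GN} E. Gin\'e and R. Nickl. \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 2005.
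\bibitem{LLR} T. Le Gouic, J.-M. Loubes and P. Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.
\bibitem{Low} M. Low. Bias-variance tradeoffs in functional estimation problems. \emph{Ann. Statist.}, 1995.
\bibitem{Muck} B. Muckenhoupt. Hardy's inequality with weights. \emph{Studia Math.}, 1972.
\bibitem{Ney} M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329, 2022.
\bibitem{PZ} R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.
\bibitem{RZ} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem{Stone} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 1982.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 1999.
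\bibitem{Zad} I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
\bibitem{ZDW} Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. \emph{J. Mach. Learn. Res.}, 2015.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app}
\subsection{Proofs for Section~\ref{sec:bary}}\label{app:bary}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Fix $s$ and put $m=n_s$. Let $P_m$ and $\nu_m$ be the empirical laws of the $X_{si}$ and the $U_{si}$. The reindexing realizes the optimal coupling of $\hat\rho_s\sharp P_m$ and $\nu_m$. By the triangle inequality,
\[
\Big(\frac1m\sum_i(\rho_s(X_{si})-U_{si})^2\Big)^{1/2}\le2\|\hat\rho_s-\rho_s\|_{P_m}+W_2(\rho_s\sharp P_m,\nu)+W_2(\nu,\nu_m).
\]
Each of the last two terms has second moment $\omega_m$. Since $|z_{si}|\le L|\rho_s(X_{si})-U_{si}|$, the first claim follows.

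Put $t_s=tw_s/n_s\in[-1,1]$. Given the features and $U$, the $\eta_{si}$ are independent and centered, and each lies in an interval of length one. By Hoeffding's lemma, we may replace $t_s\psi_s(U_{si})\eta_{si}$ in the exponent by $t_s^2\psi_s(U_{si})^2/8$. What remains depends only on the i.i.d.\ variables $U_{si}$. As $0\le\phi_s\le3/4$, the function $x=t_s\psi_s\phi_s+t_s^2\psi_s^2/8$ satisfies $|x|\le|t_s\psi_s|\le1$. The inequality $e^x\le1+x+x^2$ then gives
\[
\ln\int e^x\,d\nu\le t_s\int\psi_s\phi_s\,d\nu+2t_s^2\|\psi_s\|_\nu^2.
\]
Sum over $s$ and $i$, and use $n_st_s^2\le t^2w_s/\tn$. This proves the second claim. For the third, apply $e^x\le1+2x$ to $x=\tn w_s\psi_s^2/n_s\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fano}]
Take $N$ points of $\cK\cap B(x,r)$ at pairwise distances greater than $r/2$. Shrink them toward $x$ by the factor $t/r$. By convexity, this gives points of $\cK\cap B(x,t)$ at pairwise distances greater than $t/2$. With Bernoulli outcomes, each corresponding law of the sample has Kullback--Leibler divergence at most $6mt^2$ from the law under $x$. Fano's inequality gives
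\[
\cE_m^\circ\ge\frac{t^2}{16}\Big(1-\frac{6mt^2+\ln2}{\ln N}\Big).
\]
If $\ln N>14mt^2$, the right side exceeds $t^2/32$, a contradiction. A maximal separated set is therefore the required cover.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:link}, case (a)]
Let $k=\lceil\tn^{1/3}\rceil$, $1_j=1_{\Omega_j}$, $p_j=\nu(\Omega_j)$ and $\hat p_j=\|1_j\|_n^2$. The cellwise $\nu$-average $\bar\phi_k$ of $\bar\phi$ satisfies $\|\bar\phi_k-\bar\phi\|_\nu\le L/k$. By \eqref{eq:dec},
\[
\|\check\phi-\bar\phi_k\|_\nu^2=\sum_{j:\,p_j>0}\frac{(S(1_j)+\ip{1_j,z}_n)^2}{p_j}.
\]
Expanding the bound of Lemma~\ref{lem:pool} at $t=0$ gives $\E S(1_j)^2\le4p_j/\tn$. Also $\E(\hat p_j-p_j)^2\le p_j/\tn$. Next,
\[
\ip{1_j,z}_n^2\le2p_j\|1_jz\|_n^2+4(\hat p_j-p_j)^2.
\]
This follows from the Cauchy--Schwarz inequality if $\hat p_j\le2p_j$, and from $|z_{si}|\le1$ otherwise. Hence
\[
\E\|\check\phi-\bar\phi\|_\nu^2\le C\big(k^{-2}+k/\tn+\E\|z\|_n^2\big)\le C(\tn^{-2/3}+\cR_w+\omega_w).
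\]
Projection onto $\Phi$ does not increase the error.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
Replacing each $Y$ by a Bernoulli variable with mean $Y$ preserves $(\mu_X,f_\mu)$, and randomization can be averaged out because the losses are convex. The minimax errors therefore equal those of the submodel with binary outcomes. In that submodel, the data have bounded densities with respect to one probability measure $\Pi$. The $[0,1]$-valued estimators form a closed, bounded and convex subset of $L^2(\Pi\otimes\lambda)$, or of $L^2(\Pi\otimes\nu)$ for the target $\bar\phi$. This subset is weakly compact. Each Bayes risk is convex and continuous on it, hence weakly lower semicontinuous, and is affine in the prior. The minimax theorem \cite{Fan} gives both claims. Finally, estimates can be clipped to $\Omega$ or projected onto $\Phi$, as appropriate, at no cost.
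\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
We drop the subscript $\mu$. Unmarked norms are those of $L^2(\mu_X)$.

(i) Compute $\hat f$ from $m$ observations, and let $P_m$ be the empirical law of $m$ further features. Let $\hat\phi$ minimize $W_2(\varphi\sharp\nu,\hat f\sharp P_m)$ over $\varphi\in\Phi$. By monotonicity,
\begin{equation}\label{eq:unl}
\|\hat\phi-\phi\|_\nu=W_2(\hat\phi\sharp\nu,\phi\sharp\nu)\le2W_2(\phi\sharp\nu,\hat f\sharp P_m)\le2LW_2(\nu,\rho\sharp P_m)+2\|\hat f-f\|_{P_m}.
\end{equation}
Now apply \eqref{eq:inv} to $\hat\rho=\hat\phi^{-1}\circ\hat f$.

(ii) Compute $\hat\rho$ from $m$ observations, and split $\Omega$ into $k=\lceil m^{1/3}\rceil$ equal intervals $\Omega_j$. On each cell $\hat\rho^{-1}(\Omega_j)$, average the outcomes of those among $m$ further observations that fall in it. Output zero if there are none. The squared distance from $f$ to the cellwise constant functions is at most $2L^2(\|\hat\rho-\rho\|^2+k^{-2})$. A cell of mass $p_j$ containing $N_j$ observations adds at most $p_j\E[2/(N_j+1)]\le2/m$ to the expected error. Summing over the cells proves (ii).

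(iii) Take a $2\epsilon$-net inside $\cH$ of size at most $N=N(\epsilon,\cH)$, and put $\zeta=\ln(2N)/m$. For $h$ in the net, let $r_h=F_h\circ h$ and $\hat r_h=\hat F_h\circ h$, where $F_h$ and $\hat F_h$ are the true and empirical distribution functions of $h(X)$. Write $\ip{\cdot,\cdot}_m$ for the empirical inner product. Let $\hat h$ maximize $\ip{Y,\hat r_h}_m$ over the net, and output $\hat r_{\hat h}$. The Dvoretzky--Kiefer--Wolfowitz inequality and a union bound give
\begin{equation}\label{eq:dkw}
\E\max_h\|\hat r_h-r_h\|_\infty^2\le C\zeta.
\end{equation}

Write $f=g\circ h^*$, and let $h_0$ be a point of the net nearest to $h^*$. The function $q=\phi^{-1}\circ g\circ h_0$ satisfies $\|q-\rho\|\le C\epsilon$. Both $q$ and $r_{h_0}$ are nondecreasing functions of $h_0$, so $\|r_{h_0}-q\|=W_2(\nu,q\sharp\mu_X)\le\|\rho-q\|$. Thus $\|r_{h_0}-\rho\|\le C\epsilon$.

The vectors $u=(\hat r_{h_0}(X_i))_i$ and $\hat u=(\hat r_{\hat h}(X_i))_i$ are almost surely permutations of each other. A primitive of $\phi$ is $L^{-1}$-strongly convex and has the same sum over both vectors. Together with the definition of $\hat h$, this gives
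\[
\frac{\|\hat u-u\|_m^2}{2L}\le\ip{\phi(u),u-\hat u}_m\le\ip{Y-\phi(u),\hat u-u}_m.
\]
Write $Y-\phi(u)=\eta+z$ with $\eta_i=Y_i-f(X_i)$. By \eqref{eq:dkw}, $\E\|z\|_m^2\le C(\epsilon^2+\zeta)$. Given the features, $\hat u-u$ takes at most $N$ values. Hoeffding's lemma therefore gives
\[
\E\Big[\ip{\eta,\hat u-u}_m-\frac{\|\hat u-u\|_m^2}{8L}\Big]\le L\zeta.
\]
Also $\ip{z,\hat u-u}_m\le\|\hat u-u\|_m^2/(8L)+2L\|z\|_m^2$. It follows that $\E\|\hat u-u\|_m^2\le C(\epsilon^2+\zeta)$, and then $\E\|r_{\hat h}-\rho\|_m^2\le C(\epsilon^2+\zeta)$ by \eqref{eq:dkw}.

Finally, $\E e^{-Z}\le e^{-\E Z/2}$ for any variable $Z\in[0,1]$. Applied to $Z=(r_h-\rho)^2(X_i)$, this yields
\[
\E\max_h\Big[\tfrac12\|r_h-\rho\|^2-\|r_h-\rho\|_m^2\Big]\le\zeta.
\]
One more use of \eqref{eq:dkw} gives $\E\|\hat r_{\hat h}-\rho\|^2\le C(\epsilon^2+\zeta)$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:bias} and Theorem~\ref{thm:post}}

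\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $k=\lfloor24mr\rfloor+1$. Fix a smooth function $\psi$ with compact support in $(0,1)$ and unit $L^2$ norm. The functions $\psi_j(x)=\sqrt k\,\psi(kx-j+1)$, $j\in[k]$, are orthonormal. For $h=ck^{-\beta-1/2}$ with a small $c=c(\beta)$,
\[
f_t(x)=\tfrac14+\tfrac x2+\sum_jt_j\psi_j(x)
\]
belongs to $\cG_\beta$ for all $t\in[-h,h]^k$. Take Bernoulli outcomes. Since $f_t$ is increasing, it is the quantile function of $f_t\sharp\lambda$.

Let $\hat Q$ be the quantile function of $\hat\nu$, and define
\[
\hat t_j=\int(\hat Q-f_0)\psi_j\,d\lambda,\qquad\chi(t)=\E_t\hat t,\qquad b_*=\sup_t\|\E_t\hat Q-f_t\|_\lambda.
\]
Bessel's inequality gives $\E_t|\hat t-t|^2\le r$ and $|\chi(t)-t|\le b_*$. The likelihood is a polynomial in $t$, and hence so is $\chi$. The score vector $\dot\ell$ is centered and satisfies $\E_t|\dot\ell|^2\le6mk$. Therefore
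\[
\operatorname{div}\chi(t)=\E_t\ip{\hat t-t,\dot\ell}\le\sqrt{6mkr}\le k/2.
\]
The density $p(t)=\prod_jh^{-1}\cos^2(\pi t_j/(2h))$ vanishes on the boundary of the cube and satisfies $\int|\nabla p|^2/p=k\pi^2/h^2$. Integration by parts gives
\[
\frac k2\le\int(k-\operatorname{div}\chi)\,p=\int\ip{\chi(t)-t,\nabla p(t)}\,dt\le\frac{b_*\pi\sqrt k}{h}.
\]
Thus $b_*\ge h\sqrt k/(2\pi)\ge c_\beta(1+mr)^{-\beta}$.

Now give every group the regression function $f_t$, so that $\bar f_s^*=f_t$. The quantile function $\sum_sw_s\hat Q_s$ of $\hat\nu_w$ has mean $\E_t\hat Q$. By the Jensen and Minkowski inequalities,
\[
\|\E_t\hat Q-f_t\|_\lambda\le\big(\E_tW_2^2(\hat\nu_w,f_t\sharp\lambda)\big)^{1/2}\le\tau+\big(\E_t\,d^2(\bar f_{n,:},\bar f^*_:)\big)^{1/2}.
\]
Take the supremum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
(i) Proposition~\ref{prop:rank}(ii) gives $\cR_m\ge cm^{-a}$ for large $m$. The same holds for all $m$, because $\cR_m$ is nonincreasing. Theorem~\ref{thm:main} then yields $\bar\cE_n\ge cm^{-a}$. For the upper bound, split each sample in two and construct $\hat f_s$ and $\hat\phi_s$ as in the proof of Proposition~\ref{prop:rank}(i). Return $(\sum_tw_t\hat\phi_t)\circ\hat\phi_s^{-1}\circ\hat f_s$. By \eqref{eq:fwd}, \eqref{eq:inv} and \eqref{eq:unl}, its error is $O(m^{-a})$.

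(ii) Take model A with $\beta=a/(2-2a)\ge1$. Its rates are derived below, and $M/n\le n^{-a}$ when $M\le n^{1-a}$. Apply Proposition~\ref{prop:bias} with $\hat\nu=\hat f\sharp\lambda$, $r=\kappa m^{-a}$ and $\tau=0$. The squared error is at least $c(\kappa m^{1-a})^{-2\beta}=c\,\kappa^{-a/(1-a)}m^{-a}$.
\end{proof}

\subsection{The Examples and the Remainder Term}\label{app:ex}
All three models satisfy Assumptions~\ref{asm:x} and~\ref{asm:lip} with uniform $\nu$, $L=16$ and $\Lambda=2$. Indeed, members of $\cG_\beta$ have slopes in $[1/4,3/4]$. In model C, $h$ maps each segment in the direction $x_1$ onto $[0,1]$ with slopes in $[1/2,3/2]$, so the density of $h(X)$ lies in $[1/3,4]$. We use the classical H\"older regression rates \cite{Stone}. Their lower bounds use small disjoint bumps, which fit inside our classes and apply to Bernoulli outcomes.

\paragraph{Model A}
The class is convex and $\cE_m\asymp m^{-a}$. The rank is the distribution function of $X$. Its empirical version gives $\cR_m\le1/m$. Le Cam's two-point method with the densities $1\pm\operatorname{sign}(x-\frac12)/(4\sqrt m)$ gives $\cR_m\ge c/m$. Apply Theorem~\ref{thm:main}(c).

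\paragraph{Model B}
The rank is $\rho_v=F_{\rm N}(\ip{v,\cdot})$ and the link is $g$. Assumption~\ref{asm:cvx} holds with $\cK_{\mu'}=\{g\circ\rho_{\mu'}:g\in\cG_\beta\}$, and $\cE_m\ge\cE^\circ_m\asymp m^{-a}$.

Gaussian integration by parts gives $\E[XY]=c_gv$, where $c_g$ is bounded below by a positive universal constant. Normalizing the sample mean of $XY$ therefore estimates $v$ with mean squared error $O(d/m)$. Moreover, $\|\rho_v-\rho_{v'}\|_\lambda\asymp|v-v'|$. The upper bound holds because $F_{\rm N}$ is Lipschitz. The lower bound follows from $\E[X\rho_v(X)]=v/(2\sqrt\pi)$ and Bessel's inequality. Hence $\cR_m\le Cd/m$.

For a fixed link, the divergence between the sample laws under $v$ and $v'$ is at most $Cm|v-v'|^2$. Fano's inequality on a spherical cap of radius $c\sqrt{d/m}$, or the two-point method for bounded $d$, gives $\min\{\cR_m,\cE_m\}\ge cd/m$. Apply Theorem~\ref{thm:main}(c).

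\paragraph{Model C}
Here constants may depend on $d$ and $\gamma$. Fixing $h(x)=x_1$ shows that $\cE_m\ge cm^{-2/3}$. Since $\ln N(\epsilon,\cH_{d,\gamma})\le C\epsilon^{-d/\gamma}$, Proposition~\ref{prop:rank}(iii) gives $\cR_m\le Cm^{-2\gamma/(2\gamma+d)}$.

For the converse, restrict to uniform features, the affine $g$, and functions $u$ that vanish on $D=\{x:x_2>1/2\}$. The conventional minimax error of this submodel is at least $cm^{-2\gamma/(2\gamma+d)}$. Any two of its members $f=\phi\circ\rho$ and $f'=\phi'\circ\rho'$ agree on $D$. On $D$, the rank $\rho$ is a Lipschitz increasing function of $x_1$ onto $[0,1]$, so the image of $\lambda|_D$ under $\rho$ dominates $c\nu$. Consequently,
\[
\|\phi-\phi'\|_\nu^2\le C\int_D(\phi\circ\rho-\phi'\circ\rho)^2\,d\lambda=C\int_D(\phi'\circ\rho'-\phi'\circ\rho)^2\,d\lambda\le C\|\rho-\rho'\|_\lambda^2.
\]
Thus $\|f-f'\|_\lambda\le C\|\rho-\rho'\|_\lambda$. Choosing a member of the submodel whose rank is nearly closest to $\hat\rho$ turns any rank estimate into a regression estimate of comparable error. Hence $\cR_m\ge cm^{-2\gamma/(2\gamma+d)}$. Apply Theorem~\ref{thm:main}(a).

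\paragraph{The term $\omega_m$}
Let $F$ be the distribution function of $\nu$ and $p$ the density of its absolutely continuous part. By \cite[Theorem 5.1]{BL}, every law on the line satisfies
\[
\omega_m\le\frac2{m+1}\int\frac{F(1-F)}{p}\,dx.
\]
This is $O(1/m)$ if $p$ is bounded below on $\Omega$.

Suppose instead that $\nu$ satisfies a Poincar\'e inequality with constant $C_P$, and let $x_0$ be a median. Muckenhoupt's criterion \cite{Muck} gives $(1-F(x))\int_{x_0}^x1/p\le2C_P$ for $x>x_0$, and symmetrically for $x<x_0$. Each dyadic range of values of $\min\{F,1-F\}$ therefore contributes $O(C_P)$ to the integral above. For $m\ge4$, clip $\nu$ at its quantiles of orders $1/m$ and $1-1/m$. This moves $\nu$, and $\nu_m$ in expectation, by at most $2/m$ in squared Wasserstein distance, and it leaves $O(\ln m)$ ranges. Applying the displayed bound to the clipped law gives $\omega_m=O((1+C_P)\ln m/m)$.

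\end{document}
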